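# Minimax-Optimal Controller Learning for Populations of Nonlinear Systems from Trajectories Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many closed-loop trajectories are needed to learn the optimal controller for a population of nonlinear systems. Each system has $m$ hidden parameters, which follow an arbitrary unknown distribution and enter a known model analytically. We show that $\tilde O(I^{m/2}/\varepsilon^2)$ trajectories determine the closed-loop law of every causal controller to Hellinger accuracy $\varepsilon$. Here $I$ measures the size of the log-likelihood and is linear in the horizon for stable systems. This certifies the unbounded quadratic cost of all controllers at once, with no penalty for controller complexity and no stability, excitation or identifiability assumption. Up to logarithms, the worst-case rate cannot be improved even by measuring the parameters exactly. This equivalence fails under merely Lipschitz dependence on the parameters. When each system serves for $K$ missions, we also determine the minimax excess cost per mission uniformly in $K$. It is $\tilde\Theta(n^{-1/\max\{m,2\}})$ after testing $n$ systems.

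## I. Introduction

Nonlinear plants from one production line differ in mass, friction and actuator gain. A controller shipped with all of them is judged by its average cost. If the parameter distribution were known, the best such controller would be given by dual control [1]: it remembers the past and probes the plant when probing pays. Dynamics randomization also takes this distribution as given [2], [3]. In practice the distribution has to be learned.

Luo, Pu, Manton and Zhu [4] study the case in which parameters are never measured, because measuring them may destroy the product. Only closed-loop trajectories are available. They prove a PAC–Bayes bound for a finite library of controllers, each tested separately, and leave infinite classes open. Other PAC–Bayes results allow infinite classes at the price of a Kullback–Leibler (KL) penalty on the controller [5]–[8]. Two basic questions remain. How many products must be tested to reach the best causal controller? How much is lost by not measuring their parameters?

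Meta reinforcement learning addresses the first question when the training systems are known exactly. The general bound in [9] is exponential in the horizon. The bound in [10] has order $n^{-a/(2a+m)}$ and requires an $a$-Hölder parameter density. With hidden parameters, guarantees exist for parametric priors in bandits [11], [12]. They also exist for latent Markov decision processes with finitely many unknown components, where the sample size is exponential in the number of components [13], [14].

We answer both questions for arbitrary populations in analytic model families. Unlike [4], we assume that the dynamics are known up to the hidden parameters. Unknown polynomial dynamics are included by treating their coefficients as parameters. Some such knowledge is necessary, since growth bounds alone allow one good input to be hidden among infinitely many.

### A. Contributions

- We learn the closed-loop laws of all causal controllers at the rate $\tilde O(\sqrt{I^{m/2}/n})$ from trajectories alone (Theorem 1).
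- We show that a Hellinger error $h$ costs only $\tilde O(\sqrt K\,h)$ over $K$ missions. This gives a rate independent of $K$ (Theorem 2). The sensitivity bounds in [10] and [11] are of order $K$ and $K^2$ times the total variation distance between priors, and an arbitrary prior cannot be learned in that distance.
- We prove matching lower bounds for learners that measure the parameters exactly (Theorem 3). Under Lipschitz dependence, trajectories can be polynomially worse than measurements (Proposition 1).

Several tools are borrowed. Polynomial approximation of likelihoods is standard for Gaussian mixtures [15]. Optimal design is due to Kiefer and Wolfowitz [16], and its combination with robust mean estimation follows [17]. The elimination scheme in Lemma 3 and the nearly orthogonal vectors in Proposition 1 follow [18]. Switching on an observed cost is the idea of supervisory control [19]. The lower bounds use Assouad's method [20] and the $\sqrt{pK}$ price of an alternative with prior probability $p$, familiar from [21].

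### B. Notation

We write $A^+$ for the pseudoinverse, $\|W\|_P$ for the $L^2(P)$ norm, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Constants $C,c>0$ depend only on $m$ and on $\rho,\kappa$ below, and may change between lines. Primed constants may also depend on $I$. Tildes hide logarithmic factors.

The identities $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$ and Cauchy–Schwarz give, with $H=H(P,P')$,
$$|\mathbb E_PW-\mathbb E_{P'}W|\le\min\bigl\{H(\|W\|_P+\|W\|_{P'}),\ 2H\|W\|_P+H^2\sup|W|\bigr\}.\tag{1}$$

## II. Problem Formulation

### A. Nonlinear Systems with Hidden Parameters

Consider
$$x_{t+1}=f_t(x_t,u_t,w_t;\theta),\qquad t=0,\dots,T-1.$$
The parameter $\theta$ is drawn once per product from an unknown distribution $G$ on $\Theta=[-1,1]^m$. The initial state is independent of $\theta$ and has a known law. The next state has a positive density $p_t(\cdot\mid x_t,u_t;\theta)$, which is a known measurable function. Unknown noise parameters may be included in $\theta$.

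Let $\Pi$ contain all controllers that choose $u_t$ from a given set $\mathcal U(x_t)$, as a measurable function of the history and an independent random seed. Write $P^\pi_\theta$ for the law of $X=(x_0,u_0,\dots,x_T)$, and let $P^\pi_G=\int P^\pi_\theta\,dG(\theta)$. Then
$$dP^\pi_\theta=e^{\Lambda_X(\theta)}dP^\pi_0,\qquad \Lambda_X(\theta)=\sum_{t=0}^{T-1}\ln\frac{p_t(x_{t+1}\mid x_t,u_t;\theta)}{p_t(x_{t+1}\mid x_t,u_t;0)}.\tag{2}$$
The function $\Lambda_X$ does not depend on the controller.

### B. Assumptions

**Assumption 1 (Analytic likelihood).** There are $\rho\in(0,1]$, $\kappa\ge0$ and $I\ge1$ with the following properties. Let $\Omega=\{z\in\mathbb C^m:\operatorname{dist}_\infty(z,\Theta)<\rho\}$. The densities are defined for all real $\theta\in\Omega$, each $\Lambda_X$ extends holomorphically to $\Omega$, and
$$P^\pi_\theta\Bigl(\sup_\Omega|\Lambda_X|>Is^\kappa\Bigr)\le e^{-s}\qquad(s\ge1,\ \theta\in\Theta,\ \pi\in\Pi).$$

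No continuity in the state or input is required. Section V verifies the assumption for polynomial-growth systems with Gaussian noise.

### C. Quadratic Cost and Learning Objective

For $Q\succeq0$ and $R\succ0$, define
$$C_q=\sum_{t=0}^{T}x_t^\top Qx_t+\sum_{t=0}^{T-1}u_t^\top Ru_t,\qquad J(\pi;\theta)=\mathbb E^\pi_\theta C_q,\qquad C_G(\pi)=\int J(\pi;\theta)\,dG(\theta).$$

**Assumption 2 (Second moment).** $\mathbb E^\pi_\theta C_q^2\le B$ for all $\theta\in\Theta$ and $\pi\in\Pi$.

We pursue two objectives.

- **Objective 1 (certification):** estimate $C_G(\pi)$ simultaneously for all $\pi\in\Pi$.
- **Objective 2 (controller learning):** find $\hat\pi$ with small excess cost $C_G(\hat\pi)-\inf_\Pi C_G$.

We also consider a product that serves for $K$ *missions*. Each mission is a trajectory with a fresh initial state and the same $\theta$. The controller remembers earlier missions. We write $\Pi_K$ for this class and $C^K_G$ for the expected total cost.

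## III. Performance Guarantees

### A. Data-Generating Process

The learner tests $n$ independent products drawn from $G$. For each product it selects a controller, possibly using earlier data, and observes one trajectory. It never observes $\theta$ or $w_t$.

### B. A Certificate for All Causal Controllers

**Theorem 1 (Uniform certificate).** Let Assumption 1 hold, and let $n\ge3$ and $\delta\in(0,1)$. Algorithm 1 uses at most $n$ trajectories in $O(\ln\ln n)$ batches. It returns a distribution $\hat G$ such that, for every $G$, with probability at least $1-\delta$,
$$\sup_{\pi\in\Pi}H(P^\pi_G,P^\pi_{\hat G})\le\varepsilon_n:=C\sqrt{\frac{I^{m/2}\,[\ln(n/\delta)]^{2m+2+\kappa m/2}}{n}}.\tag{3}$$
Under Assumption 2, on the same event,
$$\sup_{\pi\in\Pi}|C_G(\pi)-C_{\hat G}(\pi)|\le2\sqrt B\,\varepsilon_n.\tag{4}$$
Hence a controller with excess cost $\eta$ for $\hat G$ has excess cost at most $\eta+4\sqrt B\,\varepsilon_n$ for $G$.

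*Proof sketch.* Normalized likelihoods lie close to a linear space of dimension $N=\tilde O(I^{m/2})$. Treating the cost as a linear bandit in this space would give the sample size $N^2/\varepsilon^2$. To remove a factor $N$, we use a second consequence of analyticity: a likelihood function can be described by polylogarithmically many bits. We estimate the $G$-integral of each such function separately, so no union bound over controllers is needed. A matrix-valued design controls the average of these errors under every controller. The right design weights depend on $G$, and an iteration finds them in $O(\ln\ln n)$ batches. Appendix A gives the full proof. $\square$

Averaging (4) bounds the Gibbs cost of any data-dependent posterior, with no KL term. In particular, a neural network of any size that respects the input constraint may be trained on $\hat G$ by any method, and the certificate remains valid.

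**Remark 1 (Role of $B$).** The constant $B$ can be very large for unstable systems, as in [4]. It does not enter (3). For a clipped cost, the second bound in (1) gives a certificate in terms of the controller's own variance under $\hat G$.

### C. A Bound for Long Service Lives

**Theorem 2 (Repeated missions).** Let Assumptions 1 and 2 hold, and let $n\ge3$, $K\ge1$ and $\delta\in(0,1)$. Testing each of $n$ products for $2K$ missions yields $\hat\pi\in\Pi_K$ such that, with probability at least $1-\delta$,
$$C^K_G(\hat\pi)-\inf_{\Pi_K}C^K_G\le C'\ln^{c}(nK/\delta)\,\sqrt{BK}\,\min\Bigl\{1,\sqrt{K^{m/2}/n}\Bigr\}.\tag{5}$$
In particular, the excess cost per mission is at most $C'\sqrt B\,\ln^c(n/\delta)\,n^{-1/\max\{m,2\}}$, whatever the value of $K$.

*Proof sketch.* A supervisor can cap a controller's regret at about $D$, at an expected price of $\tilde O(K/D)$. An optimal controller cannot be improved by a supervisor at any level $D$. This forces its regret to be $\tilde O(\sqrt K)$ in $L^2$. We make the regret observable by subtracting the cost of a reference controller on the same product, and then apply (1). Appendix B gives the full proof. $\square$

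### D. Lower Bounds

Call a learner *informed* if it receives the exact parameters of its $n$ products. Such a learner can simulate any tests on them.

**Theorem 3 (Exact measurements do not improve the rates).** There are $c,C>0$, depending only on $m$, for which the following hold.

(a) For every $T\ge2$ there is a system with $\rho=\kappa=1$, $I\le CT$ and $B\le CT^2$ on which every informed learner has, for some $G$, expected excess cost at least
$$cT\min\Bigl\{1,\sqrt{T^{m/2}/n}\Bigr\}.$$

(b) If $K\min\{1,K^{m/2}/n\}\ge C$, there is a system with $T=\rho=\kappa=1$ and $I,B\le C$ on which every informed learner has, for some $G$, expected $K$-mission excess cost at least
$$c\sqrt K\min\Bigl\{1,\sqrt{K^{m/2}/n}\Bigr\}.$$

Up to logarithms, part (a) matches Theorem 1. Part (b) matches (5) whenever that rate exceeds a constant. Taking $K=\lceil n^{2/m}\rceil$ in (b) and $T=2$ in (a) shows that the exponent $1/\max\{m,2\}$ is optimal.

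Under Assumption 1, a trajectory resolves $\theta$ at best to a scale of about $I^{-1/2}$. The next result shows that this fact alone does not imply Theorem 1.

**Proposition 1 (Lipschitz dependence is not enough).** Let $m\ge3$ and let $I$ be large. There is a one-step system with $B\le C$ and with $\sqrt I$-Lipschitz log-likelihoods that has both of the following properties.

1. An informed learner attains expected excess cost $\varepsilon$ with $O(I^{m/2}\varepsilon^{-m})$ products.
2. Expected excess cost below a fixed positive constant, for all $G$, requires at least $cI^{m^2/4}/(\ln I)^{m/2}$ trajectories.

Both results are proved in Appendix C.

## IV. Controller Learning Algorithms

### A. Learning the Population

The algorithm works with the following finite description of the model.

**Lemma 1.** Let $\gamma\in(0,1/3]$ and $\bar I=I\ln^\kappa(1/\gamma)$. There are integers $N,M$ with
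$$N\le C\bar I^{m/2}\ln^m(1/\gamma),\qquad \ln M\le C\ln^{m+1}(\bar I/\gamma),$$
disjoint sets of trajectories $E_1,\dots,E_M$ with union $E$, vectors $v_j\in\mathbb R^N$, a bounded measurable map $e:\Theta\to\mathbb R^N$, functions $\ell_X:\Theta\to(0,1]$, and measures $\nu^\pi$ on $E$ such that, for all $\theta\in\Theta$ and $\pi\in\Pi$:

(a) $P^\pi_\theta(E^c)\le\gamma$, $\ \nu^\pi(E)\le N$, and $dP^\pi_\theta=\ell_X(\theta)\,d\nu^\pi$ on $E$;

(b) $0\le v_j^\top e(\theta)-\ell_X(\theta)\le\gamma$ for all $X\in E_j$.

We also use two standard tools [16], [22].

**Lemma 2.** (a) Every bounded family of positive semidefinite $N\times N$ matrices has a *design*. This is a convex combination $A$ of at most $N^2+1$ members such that every member $A'$ satisfies $\operatorname{range}A'\subseteq\operatorname{range}A$ and $\operatorname{tr}(A^+A')\le2N$.

(b) If $\mathbb EZ^2\le w$, the median of $q$ means, each of $s$ independent copies of $Z$, is within $2\sqrt{w/s}$ of $\mathbb EZ$ with probability at least $1-e^{-q/8}$.

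Apply Lemma 1 with $\gamma=n^{-2}$ and write $\nu^\pi_j=\nu^\pi(E_j)$. Discard every $j$ with $\nu_j^\pi=0$ for all $\pi$. Set
$$k_*=1+\lceil\log_2\log_2(1/\gamma)\rceil,\qquad q=\lceil8\ln(Mk_*/\delta)\rceil,\qquad s=\lfloor n/(qk_*)\rfloor.$$

**Algorithm 1: Reweighted design.**

1. If $n<Nqk_*$, return any distribution. Otherwise set $U_j=2$ for all $j$.
2. For $k=1,\dots,k_*$:
   - Find a design $A=\sum_\pi\lambda(\pi)A_\pi$ for the matrices $A_\pi=\sum_j\nu_j^\pi v_jv_j^\top/U_j$, $\pi\in\Pi$.
   - Test $qs$ new products with controllers drawn independently from $\lambda$.
   - For each trajectory and each $j$, record $Z_j=v_j^\top A^+v_i/U_i$ if $X\in E_i$, and $Z_j=0$ if $X\notin E$.
   - Let $\tilde p_j$ be the median of the $q$ block means of $Z_j$, and set $d_j=3\sqrt{v_j^\top A^+v_j/s}$.
   - Replace $U_j$ by $\max\{\gamma,\tilde p_j+d_j\}$.
3. Using the last batch, return any $\hat G$ with $|\int v_j^\top e\,d\hat G-\tilde p_j|\le d_j$ for all $j$. If none exists, return any distribution.

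### B. Supervised Controllers for Repeated Missions

Rescale the cost so that $B=1$. Let $c_k$ be the cost of mission $k$, and let $J^*=\inf_{a\in\Pi}J(a;\theta)$. We call $\sum_k(c_k-J^*)$ the *realized regret*.

**Lemma 3.** There is $\alpha\in[1,C'\ln^c(3K)]$ such that, for each $\tau\le K$, some $\tau$-mission controller $O_\tau$ has realized regret of $L^2$ norm at most $\alpha\sqrt\tau$ under every $\theta\in\Theta$.

Put $q_0=\lceil16\ln(3K)\rceil$ and $D_0=3\alpha\sqrt{q_0K}$. For $D\in[D_0,K]$, let $\tau=\lceil(2\alpha K/D)^2\rceil$. Then $\sqrt\tau\le3\alpha K/D$ and $q_0\tau\le K$. The *supervised version* $\pi^D$ of $\pi\in\Pi_K$ has three stages.

1. Run $O_\tau$ afresh $q_0$ times. Let $b$ be the median of the $q_0$ average mission costs.
2. Start $\pi$ afresh. Raise an alarm as soon as the sum of $c_k-b$ over this stage exceeds $3D$.
3. After an alarm, use the controller of Lemma 3 for the remaining missions.

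The controller in Theorem 2 is a nearly optimal controller for $\hat G$, supervised at level $D_0/h$, where $h$ is the Hellinger guarantee for $2K$ missions. No supervision is needed if $D_0/h>K$. If $h\ge1$, we use $O_K$.

## V. Examples

### A. Polynomial-Growth Systems

Let $x_{t+1}=g(x_t,u_t;\theta)+w_t$, with $w_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and sub-Gaussian $x_0$. Suppose $g$ is holomorphic in $\theta\in\Omega$. Put $\Delta_t(z)=g(x_t,u_t;z)-g(x_t,u_t;0)$ and $F_t=\sup_\Omega\|\Delta_t\|$. Under $P_\theta^\pi$,
$$\sigma^2|\Lambda_X(z)|=\Bigl|\sum_t\bigl(w_t+\Delta_t(\theta)-\tfrac12\Delta_t(z)\bigr)^\top\Delta_t(z)\Bigr|\le\sum_t\bigl(2F_t^2+\tfrac12\|w_t\|^2\bigr).\tag{6}$$
Suppose $F_t\le a(1+\|x_t\|+\|u_t\|)^p$ with $p\ge1$. Impose the growth conditions of [4]:
$$\|g(x,u;\theta)\|\le a_0+a_1\|x\|^{p_x}+a_2\|u\|^{p_u},\qquad \mathcal U(x)=\{u:\|u\|\le a_4+a_5\|x\|^{p_\pi}\}.$$
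Then (6) and $C_q$ are bounded by polynomials in $\|x_0\|$ and the $\|w_t\|$, uniformly in $\pi$ and $\theta$. Both assumptions therefore hold for every $T$.

If $p_x=p_u=p_\pi=1$ and $a_1+a_2a_5<1$, Minkowski's inequality shows that the $L^s$ norm of $\|x_t\|$ is $O(\sqrt s)$ uniformly in $t$. The $L^s$ norm of (6) is then $O(Ts^p)$. Markov's inequality gives $\kappa=p$ and $I=O(T)$. Also $B=O(T^2)$.

### B. The Systems Studied in [4]

The stable scalar example has $m=1$. Thus $\tilde O(\sqrt T/\varepsilon^2)$ trajectories certify the per-step cost of every causal controller with $|u|\le0.2|x|$ to accuracy $\varepsilon$.

The omnidirectional robot has two unknown gains. With saturated inputs, $F_t$ is bounded, so $I=O(T)$ although admissible controllers may drive the robot far from its target. Hence $\tilde O(T/\varepsilon^2)$ trajectories determine all closed-loop laws to accuracy $\varepsilon$.

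## VI. Conclusion and Future Work

For analytic model families, trajectories and exact parameter measurements give the same worst-case rate for learning the optimal controller, up to logarithms. Measurements may still help on individual systems. The results concern sample size only: the design and dual control problems are not claimed to be tractable, and the logarithmic exponents grow with $m$. It remains open whether one batch suffices in Theorem 1, and whether tests of $K$ missions suffice in Theorem 2.

## Appendix A. Proof of Theorem 1

The proof of (3) uses only (2) and Assumption 1.

### A. Proof of Lemma 1

Let $E=\{X:\sup_\Omega|\Lambda_X|\le\bar I\}$, so $P^\pi_\theta(E^c)\le\gamma$. Put $r=\rho/(4\sqrt{\bar I})$ and $\Theta_r=[-1-r,1+r]^m$.

Fix $X\in E$. Within distance $\rho/2$ of $\Theta$, Cauchy's estimate bounds the second derivative of $\Lambda_X$ in direction $y$ by $8\bar I\|y\|_\infty^2/\rho^2$. Hence, for $\theta\in\Theta_r$ and complex $y$ with $\|y\|_\infty\le r$,
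$$|\Lambda_X(\theta+y)-\Lambda_X(\theta)-\nabla\Lambda_X(\theta)^\top y|\le\tfrac14.\tag{7}$$
Define
$$\mu_X=\max_{\Theta_r}e^{\Lambda_X},\qquad \ell_X=e^{\Lambda_X}/\mu_X,\qquad d\nu^\pi=\mathbf 1_E\,\mu_X\,dP_0^\pi.$$
The density identity in (a) follows from (2).

*Total mass.* Average (7) over real $y\in[-r,r]^m$ and apply Jensen's inequality. This gives $\mu_X\le e^{1/4}(2r)^{-m}\int_{\Theta_{2r}}e^{\Lambda_X(\theta)}d\theta$. By (2) and Tonelli's theorem,
$$\nu^\pi(E)\le e^{1/4}(3/(2r))^m\le2(2/r)^m.$$

*Linear approximation.* For imaginary $y$, the linear term in (7) is imaginary. Thus $|\ell_X|\le e^{1/4}$ on every polydisc of radius $r$ centered in $\Theta$.

Suppose a holomorphic function is bounded by $a$ on a polydisc. By Cauchy's estimates, its Taylor polynomial of degree below $k$ in each variable has error at most $am2^{m-k}$ on the polydisc of half the radius.

Partition $\Theta$ into $\lceil2/r\rceil^m$ cubes of side at most $r$. Choose $k\ge2$ of order $\ln(1/\gamma)$. Then each $\ell_X$ is within $\gamma/4$ of a piecewise polynomial in a fixed space of dimension $N=\lceil2/r\rceil^mk^m$. Let $e$ list a basis. Since $N\ge2(2/r)^m$, part (a) holds.

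*Classes.* Cover $\Theta_r$ by at most $C$ polydiscs of radius $\rho/4$ centered in $\Theta_r$. Apply the same Taylor estimate to $\Lambda_X$ itself. On $\Theta_r$, it is determined to accuracy $\gamma/16$ by $O(\ln^m(\bar I/\gamma))$ coefficients, each rounded to $O(\ln(\bar I/\gamma))$ bits. Let the $E_j$ be the sets on which these rounded coefficients are constant. This gives the bound on $M$.

Within a class, the functions $\Lambda_X$ differ by at most $\gamma/8$ on $\Theta_r$. So the functions $\ln\ell_X\le0$, and hence the functions $\ell_X$, differ by at most $\gamma/4$ on $\Theta$. Let $v_j^\top e$ be $\gamma/2$ plus the piecewise polynomial of one member of $E_j$. This proves (b). $\square$

### B. Proof of Lemma 2

(a) Restrict to the sum of the ranges, and let $A_*$ maximize $\ln\det$ over the closed convex hull. Differentiating toward $A'$ gives $\operatorname{tr}(A_*^{-1}A')\le N$. Choose a finite convex combination $A\succeq A_*/2$ and apply Carathéodory's theorem.

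(b) By Chebyshev's inequality, each mean fails with probability at most $1/4$. By Hoeffding's inequality, at least half fail with probability at most $e^{-q/8}$. $\square$

### C. Analysis of Algorithm 1

If $I^{m/2}>n$, then (3) is trivial because $H\le\sqrt2$. Otherwise Lemma 1 gives
$$Nqk_*^2\le CI^{m/2}[\ln(n/\delta)]^{2m+2+\kappa m/2}.\tag{8}$$
We may therefore also assume $n\ge Nqk_*$. Write $p_j=\int v_j^\top e\,dG\in(0,2]$.

*One batch.* Condition on earlier batches and suppose that $U_j\ge\max\{p_j,\gamma\}$ for all $j$. This holds initially. Put $\nu_i=\sum_\pi\lambda(\pi)\nu_i^\pi$ and $w_j=v_j^\top A^+v_j$. By Lemma 1, class $i$ occurs with probability $\nu_i(p_i-\xi_i)$, where $0\le\xi_i\le\gamma$. Therefore
$$\mathbb EZ_j^2\le\sum_i\nu_i\frac{(v_j^\top A^+v_i)^2}{U_i}=w_j.$$
Each $v_j$ lies in the range of $A$, and $\sum_i\nu_ip_iv_i/U_i=A\int e\,dG$. By Cauchy–Schwarz,
$$|\mathbb EZ_j-p_j|=\Bigl|\sum_i\nu_i\xi_i\frac{v_j^\top A^+v_i}{U_i}\Bigr|\le\sqrt{w_j\gamma N}\le\sqrt{w_j/s}.$$
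By Lemma 2(b), with probability at least $1-\delta/k_*$ we have $|\tilde p_j-p_j|\le d_j$ for all $j$. The updated weights then satisfy $U_j\ge\max\{p_j,\gamma\}$ again. Thus all batches succeed with probability at least $1-\delta$. We work on this event.

*Convergence of the weights.* Let $U_j^{(k)}$ be the weight at the start of batch $k$, and define
$$\eta_j^{(k)}=\frac{4(d_j^{(k)})^2}{U_j^{(k)}},\qquad \eta_j=\gamma+\sum_{k=1}^{k_*}\eta_j^{(k)}.$$
In each batch, $\sum_j\nu_j^\pi\eta_j^{(k)}=(36/s)\operatorname{tr}(A^+A_\pi)\le72N/s$. Hence
$$\sum_j\nu_j^\pi\eta_j\le\gamma N+72Nk_*/s\qquad\text{for every }\pi\in\Pi.\tag{9}$$
The update gives
$$U_j^{(k+1)}\le\gamma+p_j+\sqrt{U_j^{(k)}\eta_j^{(k)}}.$$
Fix $j$ and set $y_k=\max\{1,U_j^{(k)}/(p_j+\eta_j)\}$. Then $y_1\le2/\gamma$ and $y_{k+1}\le2\sqrt{y_k}$. It follows that $y_k\le4\gamma^{-2^{1-k}}$, so $y_{k_*}\le8$.

*Conclusion.* The true $G$ is feasible in Step 3. Thus $\hat p_j=\int v_j^\top e\,d\hat G$ satisfies
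$$(\hat p_j-p_j)^2\le U_j^{(k_*)}\eta_j^{(k_*)}\le8\eta_j(p_j+\eta_j).$$
Treating the cases $p_j\ge\eta_j$ and $p_j<\eta_j$ separately gives
$$(\sqrt{\hat p_j}-\sqrt{p_j})^2\le\min\{(\hat p_j-p_j)^2/p_j,\ |\hat p_j-p_j|\}\le16\eta_j.$$
For $X\in E_j$, Lemma 1(b) now gives
$$\Bigl|\Bigl(\int\ell_X\,dG\Bigr)^{1/2}-\Bigl(\int\ell_X\,d\hat G\Bigr)^{1/2}\Bigr|\le4\sqrt{\eta_j}+\sqrt\gamma\le5\sqrt{\eta_j}.$$
By Lemma 1(a) and (9), for every $\pi$,
$$H^2(P^\pi_G,P^\pi_{\hat G})\le25\sum_j\nu_j^\pi\eta_j+2\gamma\le CNqk_*^2/n.$$
Together with (8), this proves (3). The first bound in (1) gives (4). $\square$

## Appendix B. Proof of Theorem 2

Take $B=1$. Given its seed and the earlier missions, a controller acts in mission $k$ as some $a_k\in\Pi$. Its realized regret after $k$ missions is $Y_k=\mathcal R_k+\mathcal M_k$, where
$$\mathcal R_k=\sum_{i\le k}\bigl(J(a_i;\theta)-J^*\bigr),\qquad \mathcal M_k=\sum_{i\le k}\bigl(c_i-J(a_i;\theta)\bigr).$$
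The increments of $\mathcal R$ lie in $[0,1]$. The process $\mathcal M$ is a martingale with conditional variances at most one. By Doob's inequality, $\mathcal M^*=\max_{k\le K}|\mathcal M_k|$ has $L^2$ norm at most $2\sqrt K$ under every $\theta$.

### A. Proof of Lemma 3

Apply Lemma 1 with $\gamma=c'K^{-6}$, so that $N\le C'\ln^c(3K)$. Choose $c'$ so small that $\zeta=3N\sqrt\gamma$ satisfies $\zeta(1+\sqrt{2N})\le1/K$. Define
$$\phi_a=\sum_jv_j\int_{E_j}\min\{C_q,\gamma^{-1/2}\}\,d\nu^a.$$
Clipping the cost, omitting $E^c$ and applying Lemma 1(b) cause errors of at most $\sqrt\gamma$, $\sqrt\gamma$ and $N\sqrt\gamma$. Hence $|\phi_a^\top e(\theta)-J(a;\theta)|\le\zeta$.

The functions $\phi_a^\top e$ lie in a sup-norm ball of radius $2$ in dimension $N$. A maximal $1/K$-separated subset gives a library $\mathcal A$ with $|\mathcal A|\le(1+4K)^N$ and $\min_{a\in\mathcal A}J(a;\theta)\le J^*+2/K$ for all $\theta$. Letting $K\to\infty$ also shows that $J^*$ is measurable.

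Let $q_1=\lceil8\ln(3|\mathcal A|K^2)\rceil$. In phase $i=0,1,\dots$, take a design $A$ for the matrices $\phi_a\phi_a^\top$ of the surviving controllers. Run $q_1$ blocks of $2N4^i$ missions, drawing each controller $a'$ from the design. For each survivor $a$, the variable $Z_a=\phi_a^\top A^+\phi_{a'}\,C_q$ satisfies
$$\mathbb EZ_a^2\le2N,\qquad |\mathbb EZ_a-J(a;\theta)|\le\zeta(1+\sqrt{2N})\le1/K.$$
A completed phase has $4^i\le K$. So, with probability at least $1-1/K$, all median-of-means estimates in every completed phase $i$ have error at most $3\cdot2^{-i}$.

Discard controllers whose estimate exceeds the smallest by more than $6\cdot2^{-i}$. On the event above, the best member of $\mathcal A$ survives, and controllers used in phase $i$ are within $24\cdot2^{-i}$ of it. If mission $k$ lies in phase $i$, then $k\le3Nq_14^i$. Summing gives $\mathcal R_\tau\le48\sqrt{3Nq_1\tau}+2$. The failure event and $\mathcal M_\tau$ each add at most $\sqrt\tau$ in $L^2$. $\square$

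### B. Nearly Optimal Controllers with Controlled Tails

**Lemma 4.** Let $\Gamma=CD_0\sqrt{\ln(3K)}$, with $C$ a sufficiently large absolute constant. For every $G$ and $h\in(0,1]$, there is a controller $\pi_{G,h}\in\Pi_K$ with realized regret $Y$ such that:

(i) its excess cost for $G$ is at most $\Gamma h$;

(ii) $\|Y\|_2\le\Gamma$ under $G$;

(iii) $\|(|Y|-\Gamma/h)_+\|_2\le\Gamma$ under every $\theta\in\Theta$.

*Proof.* Take $\pi$ with excess cost at most $h$ for $G$. Let $\mathcal R$, $\mathcal M$ and $Y_k$ refer to a full run of $\pi$, and put $V=\mathcal R_K+\mathcal M^*$. Comparison with $O_K$ gives $\mathbb E_G\mathcal R_K\le\alpha\sqrt K+1$. Hence $\mathbb E_GV\le4\alpha\sqrt K$.

*Effect of supervision.* Fix $D\in[D_0,K]$. Couple the second stage of $\pi^D$ with the full run of $\pi$, and let the stopping time $\varsigma$ be its length. Lemma 3 and the proof of Lemma 2(b) show that $\mathcal E=\{K|b-J^*|\le D\}$ has probability at least $1-K^{-2}$ under every $\theta$. On $\mathcal E$, an alarm implies $V\ge Y_\varsigma>2D$. On $\mathcal E$ we also have $Y_k\le4D$ for $k<\varsigma$, and so
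$$\mathcal R_\varsigma\le4D+\mathcal M^*+1.\tag{10}$$

The realized regret of $\pi^D$ is $Y^D=Y'+Y_\varsigma+Y''$, where $Y'$ and $Y''$ come from the first and third stages. Under every $\theta$,
$$\|Y'\|_2\le q_0\alpha\sqrt\tau\le\frac{D_0^2}{3D},\qquad \|Y''\|_2\le\alpha\sqrt K.$$
The third stage occurs only after an alarm. By Markov's inequality,
$$\mathbb E_GY''\le\alpha\sqrt K\bigl(2\alpha\sqrt K/D+K^{-2}\bigr)\le\frac{D_0^2}{3D}.$$
Optional stopping gives
$$\mathbb E_GY^D\le\mathbb E_G\mathcal R_\varsigma+\frac{2D_0^2}{3D}.\tag{11}$$

*Optimality bounds the second moment.* Near-optimality gives $\mathbb E_G\mathcal R_K\le\mathbb E_GY^D+1$. Put $Z=\mathcal R_K-\mathcal M^*-1\le K$. By (10), (11) and $D_0^2/(3D)\ge3$,
$$\mathbb E_G(Z-4D)_+\le\mathbb E_G(\mathcal R_K-\mathcal R_\varsigma)+1\le D_0^2/D.$$
Integrating over $D\in[D_0,K]$ yields $\mathbb E_G(Z-4D_0)_+^2\le8D_0^2\ln K$. Since $V=Z+2\mathcal M^*+1$,
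$$\|V\|_2\le CD_0\sqrt{\ln(3K)}\quad\text{under }G.\tag{12}$$
If $D_0>K$, then (12) follows directly from $V\le K+\mathcal M^*$.

*Choice of controller.* If $D_0/h>K$, take $\pi$ itself. Then (i) is clear, (ii) follows from (12), and (iii) follows from $|Y|\le K+\mathcal M^*$.

Otherwise take $\pi^D$ with $D=D_0/h$. Then (i) follows from (11) and $\mathcal R_\varsigma\le\mathcal R_K$. Part (ii) follows from (12) and $|Y_\varsigma|\le V$. Finally, (10) gives
$$(|Y^D|-4D)_+\le|Y'|+|Y''|+2\mathcal M^*+1+K\mathbf 1_{\mathcal E^c}.$$
The right side has $L^2$ norm at most $CD_0$ under every $\theta$, which proves (iii). $\square$

### C. Completion of the Proof

Regard $2K$ missions as one trajectory. Identity (2) holds with the log-likelihoods added. By a union bound, Assumption 1 holds with $I$ replaced by $2KI(1+\ln2K)^\kappa$. Let $h$ be the resulting bound in (3). If $h\ge1$, then $O_K$ satisfies (5).

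Otherwise, set $\hat\pi=\pi_{\hat G,h}$ and $\pi^\circ=\pi_{G,h}$, and work on the event (3). Let $\pi$ be either controller. Run $\pi$, and then run $O_K$ afresh on the same product. Let $W$ be the first total cost minus the second.

The variable $W$ is a function of the observed trajectory. It is also the difference of two realized regrets. It therefore satisfies (ii), under the distribution for which $\pi$ was designed, and (iii), with $2\Gamma$ on the right sides.

Clip $W$ at $\pm\Gamma/h$. Apply the second bound in (1) to the clipped part, with $P$ the law under the design distribution. Apply the first bound to the remainder. This gives
$$|\mathbb E_GW-\mathbb E_{\hat G}W|\le(4\Gamma h+\Gamma h)+4\Gamma h=9\Gamma h.$$
Now $\mathbb E_GW=C^K_G(\pi)-C^K_G(O_K)$, and likewise for $\hat G$. The terms involving $O_K$ cancel when the two controllers are compared:
$$C^K_G(\hat\pi)-C^K_G(\pi^\circ)\le C^K_{\hat G}(\hat\pi)-C^K_{\hat G}(\pi^\circ)+18\Gamma h\le19\Gamma h.$$
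By (i), the excess cost of $\hat\pi$ is at most $20\Gamma h$. This proves (5).

For the last assertion, divide by $K$. If $K\le n^2$, use $\min\{1,x\}\le x^{2/\max\{m,2\}}$. If $K>n^2$, use $\ln^c(nK/\delta)/\sqrt K\le C\ln^c(n/\delta)/\sqrt n$. $\square$

## Appendix C. Proofs of the Lower Bounds

### A. A Common Construction

Let $\psi(\theta)=(\theta_1^2,\theta_2,\dots,\theta_m)$. Given $\tau\ge1$, choose $S\ge c\tau^{m/2}$ points of $[1/4,1]^m$ at mutual Euclidean distance at least $4\sqrt{m/\tau}$. Point $i$ has two preimages $\theta^{i,+}$ and $\theta^{i,-}$ under $\psi$. They differ only in the sign of $\theta_1$, and $|\theta_1|\in[1/2,1]$.

Given $\tau$ observations of $\psi(\theta)$ in standard Gaussian noise, let $\hat\imath$ index the point nearest to their mean. By Markov's inequality, $\hat\imath=i$ with probability at least $3/4$.

Both systems below have state $(y,z)\in\mathbb R^m\times\mathbb R$, zero initial state, inputs in $\{-1,1\}$, identity cost weights and standard Gaussian noise. In both, $y_{t+1}=\psi(\theta)+w_t$. The stated bounds on $I$ follow from (6), and those on $B$ from Gaussian moments.

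### B. Proof of Theorem 3(a)

Take $\tau=T-1$ and
$$z_{t+1}=\mathbf 1_{\{t=T-1\}}\sqrt T\,(u_t-\theta_1)+w_t'.$$
The controller affects the expected cost only through the term $-2T\,\mathbb E[\theta_1u_{T-1}]$.

Let $\eta=\frac1{10}\min\{1,\sqrt{S/n}\}$. For $\omega\in\{-1,1\}^S$, let $G_\omega$ give mass $(1\pm\eta\omega_i)/(2S)$ to $\theta^{i,\pm}$. Given $i$, the history before the last input is independent of the sign. Writing $\bar u_i$ for the conditional mean of $u_{T-1}$, we get
$$\mathbb E[\theta_1u_{T-1}]=\frac\eta S\sum_i\theta_1^{i,+}\,\omega_i\bar u_i.\tag{13}$$
A controller that knows $\omega$ and plays $\omega_{\hat\imath}$ makes (13) at least $\eta/4$.

Flipping $\omega_i$ changes the law of the training parameters by a KL divergence of
$$\frac nS\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}S\le0.03.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. For uniform $\omega$, every learner therefore has $\mathbb E[\omega_i\bar u_i]\le1/8$, and its average value of (13) is at most $\eta/8$. Its average excess cost is at least $T\eta/4$. $\square$

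### C. Proof of Theorem 3(b)

Take $\tau=\lfloor K/2\rfloor$ and set
$$p=\tfrac1{64}\min\{1,S/n\},\qquad \Delta^2=\frac{1000}{pK},\qquad \beta=10^{-5}.$$
The hypothesis ensures $\Delta\le1/2$. In each one-step mission, let
$$z_1=1-\Delta\theta_1\mathbf 1_{\{u_0=1\}}+w_0'.$$
Call $u_0=1$ a *trial*. In expectation, a trial saves between $\Delta/2$ and $2\Delta$ if the sign is positive. It loses between $\Delta$ and $3\Delta$ if the sign is negative. We measure savings relative to making no trials.

Draw $\omega_1,\dots,\omega_S$ independently from Bernoulli$(\beta)$. Under $G_\omega$, the index $i$ is uniform and the sign is positive with probability $p\omega_i$.

*A controller that knows $\omega$.* It makes no trials for $\tau$ missions and computes $\hat\imath$. If $\omega_{\hat\imath}=1$, which has probability $\beta$, it makes trials until the running sum $\Sigma_k$ of $1-z_1$ over these trials falls below $-1/\Delta$.

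For a positive sign, $e^{-\Delta\Sigma_k}$ is a supermartingale, so the trials stop with probability at most $1/e$. For a negative sign, Chernoff's bound gives $\mathbb P(\Sigma_k\ge-1/\Delta)\le e^{1/2-k\Delta^2/8}$. The expected number of trials is then at most $14/\Delta^2$. The average saving is therefore at least
$$\beta p\cdot\tfrac34(1-e^{-1})\cdot\frac{K\Delta}4-\frac{42\beta}\Delta\ge\frac{\beta p\Delta K}{16}.$$

*An informed learner.* Condition on the training data, the learned controller and the index $i$ of the new product. The data contain $\theta^{i,+}$ with probability at most $\beta np/S\le\beta/64$. This event contributes at most $\beta p\Delta K/32$ to the average saving.

Otherwise, the conditional probability of a positive sign is at most $\beta p$. Let $P_\pm$ be the laws of the $K$ missions under the two signs, and let $t_\pm$ be the expected numbers of trials. The chain rule gives
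$$H^2(P_-,P_+)\le\mathrm{KL}(P_-\Vert P_+)\le2\Delta^2t_-.$$
The triangle inequality in $L^2$ gives $\sqrt{t_+}\le\sqrt{t_-}+\sqrt K\,H(P_-,P_+)$. Thus $t_+\le(2+4K\Delta^2)t_-$. The conditional saving is at most
$$2\Delta\beta p\,t_+-\tfrac12\Delta t_-\le\Delta t_-\bigl(8004\beta-\tfrac12\bigr)\le0.$$
The average excess cost is therefore at least $\beta p\Delta K/32\ge c\sqrt{pK}$. $\square$

### D. Proof of Proposition 1

Distances are in the sup norm. Choose $2S\asymp I^{m/2}$ cubes in $\Theta$, with side $I^{-1/2}$ and mutual distances at least $I^{-1/2}$. Index them by $(i,s)$, where $i\le S$ and $s=\pm1$. Put $\eta=\sqrt{4m\ln S/S}\le1$ and $L=\lfloor\eta^{-m}\rfloor$.

By Hoeffding's inequality and a union bound, there are $\omega^1,\dots,\omega^L\in\{-1,1\}^S$ with $|\langle\omega^a,\omega^b\rangle|\le\eta S$ for $a\ne b$. In cube $(i,s)$, choose $L$ points $\theta^{i,s,b}$ at mutual distance at least $\eta I^{-1/2}$. Define
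$$g_a(\theta^{i,s,b})=\tfrac18\bigl(s\,\omega_i^a-\mathbf 1_{\{a\ne b\}}\langle\omega^a,\omega^b\rangle/S\bigr).$$
These values differ by at most $\eta/4$ within a cube and by at most $1/2$ between cubes. So $g_a$ extends to a $(\sqrt I/2)$-Lipschitz function on $\Theta$ with $|g_a|\le1/4$. If $G_b$ is uniform on $\{\theta^{i,\omega_i^b,b}:i\le S\}$, then
$$\int g_a\,dG_b=\tfrac18\mathbf 1_{\{a=b\}}.$$

Let the inputs be $L$ distinct unit vectors indexed by $a$. Take $x_0=0$ and identity cost weights. Given input $a$, let $x_1$ have density $\varphi(x)(1+g_a(\theta)\chi(x))$. Here $\varphi$ is the standard normal density, and $\chi(x)$ is $1$ or $-1$ according as $|x|$ is below or above its median under $\varphi$. The log-likelihood is $\sqrt I$-Lipschitz. The expected cost is $2-c_1g_a(\theta)$ for an absolute constant $c_1>0$.

Under $G_b$, every input other than $b$ produces exactly a standard normal observation and has excess cost $c_1/8$. Take $b$ uniform, and couple the learner with a run in which all observations are standard normal. The probability that any test input or the final input equals $b$ is at most $(n+1)/L$. If $n+1\le L/2$, the average excess cost is at least $c_1/16$. Since $L\ge cI^{m^2/4}/(\ln I)^{m/2}$, part 2 follows.

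For $m\ge3$, the empirical distribution of $n$ measured parameters has expected 1-Wasserstein error $O(n^{-1/m})$ [23]. Minimizing the empirical cost thus has expected excess cost $O(\sqrt I\,n^{-1/m})$, which proves part 1. $\square$
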